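# One Letter Is Enough. Regular Path Queries Determinacy Is Undecidable over a Unary Alphabet.

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set $\mathcal Q$ of views determines a query $Q_0$ if any two databases that agree on the views also agree on $Q_0$. Głuch, Marcinkowski and Ostropolski-Nalewaja proved that determinacy is undecidable for Regular Path Queries. We strengthen their theorem in two ways.

First, the problem is undecidable over a *one-letter* alphabet, even if the input query is a single word and every input view is a finite language. This fragment is co-r.e.-complete over finite databases and r.e.-complete over unrestricted ones. This settles the problem for which Francis gave an asymptotic decision procedure.

Second, for arbitrary regular languages over an alphabet with at least two letters, determinacy over unrestricted databases is $\Pi^1_1$-complete.

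## 1. Introduction

**Query determinacy problem (QDP).** Suppose that all we know about a database are the answers to some queries, called views. Is this always enough to know the answer to another query? The question comes up when cached answers are to be reused, and also when published views are supposed to keep something secret.

> **Instance:** a finite set $\mathcal Q$ of queries (the *views*) and a query $Q_0$.
>
> **Question:** does $\mathcal Q$ *determine* $Q_0$? That is, do all structures $\mathbb D_1,\mathbb D_2$ with $V(\mathbb D_1)=V(\mathbb D_2)$ for every $V\in\mathcal Q$ satisfy $Q_0(\mathbb D_1)=Q_0(\mathbb D_2)$?

The *finite* version considers only finite structures, and the *unrestricted* version considers all structures. Both are undecidable for conjunctive queries [GM15, GM16].

**QDP for Regular Path Queries.** A Regular Path Query (RPQ) returns the pairs of vertices of an edge-labeled graph that are joined by a walk with label in a given regular language. Decidability of QDP for RPQs was asked in [CGLV02]. Głuch, Marcinkowski and Ostropolski-Nalewaja answered negatively in [GMO18], and extended this to finite languages in [GMO19]. These two papers are the closest to ours. They leave two natural questions open.

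The first concerns graphs with a single edge label, where a query is just a set of walk lengths. If the query and each of the views consist of one word, determinacy is decidable [A11]. Francis [F17] kept the query $a^n$ but allowed unions in the views. He showed that determinacy can be decided whenever $n$ exceeds an explicit bound depending on the views, and left the shorter queries open. Both [GMO18] and [GMO19] single this case out as unsolved. Their reductions do not reach it, since they store directions, tiles and control information in the edge labels.

The second concerns the degree of undecidability. The finite version of QDP for RPQs is co-r.e.-complete [GMO18]. For the unrestricted version, [GMO18] proves co-r.e.-hardness, leaves the exact complexity open, and suggests that it may be higher.

**Our contribution.** We answer both questions.

**Theorem 1.1.** *QDP for RPQs is undecidable over the alphabet $\{a\}$, even for instances in which $Q_0$ is a single word and all views are finite languages. On these instances the finite version is co-r.e.-complete and the unrestricted version is r.e.-complete.*

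Little is left to restrict here. Without unions in the views the problem is decidable [A11]. It is also decidable for each fixed set of views, because only finitely many queries fall below the bound of [F17].

**Theorem 1.2.** *Over any fixed alphabet with at least two letters, the unrestricted version of QDP for RPQs is $\Pi^1_1$-complete. It is in $\Sigma^0_1$ on instances with finite $Q_0$, and in $\Pi^0_2$ on instances in which all views are finite.*

Most of the work goes into Theorem 1.1. It is natural to replace labels by lengths, but this creates two difficulties. Lengths commute, and a long path contains shorter walks at every offset, all of which the views can see. We handle the first difficulty by reducing from a problem that is itself commutative. For the second we put extra lengths, called *masks*, into the views. A *patching* construction then makes a view true in both databases wherever the query cannot notice the change. The masks are chosen so that few kinds of pairs remain, and those pairs carry the computation.

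Several ingredients are borrowed. Red-green structures come from [GM15, GMO18]. Patching generalizes an idea of Francis [F17], who eliminates infinite views by adding long paths to both databases. The lower bound of Theorem 1.2 uses two devices of [GMO18]: warm and cold copies of letters, and forbidden patterns placed both in the query and in the views. Views that pair two copies of an alphabet already occur in [FSS15, Proposition 3.2].

**Remark.** We use the standard semantics, in which walks may repeat vertices and only their endpoints are returned. We claim nothing about simple paths. For semantics that return whole walks, see the decidability results of [F26]. We do not know whether $\Pi^1_1$-hardness holds over one letter.

**Organization of the paper.** Section 2 fixes notation and Section 3 introduces patches. Section 4 presents the reduction for Theorem 1.1, and Sections 5–9 prove it correct. Theorem 1.2 is proved in Section 10.

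## 2. Preliminaries

**Structures.** A *structure* over $\Sigma$ is a directed graph with edges labeled by letters of $\Sigma$. A *fresh path* from $x$ to $y$ is a path whose inner vertices are all new.

**Queries.** For a language $V$, a *$V$-walk* is a walk with label in $V$. The query $V$ returns the pairs of endpoints of $V$-walks. Over $\{a\}$ we identify the word $a^\ell$ with the number $\ell$. Sums of sets of numbers are taken elementwise.

**Infinite words.** An infinite word *avoids* a language $L$ if none of its prefixes is in $L$. It is *ultimately periodic* if it has the form $vwww\cdots$.

## 3. Red-Green Structures and Patches

### 3.1 Counterexamples

A *red-green structure* is a pair of structures on one vertex set, with the edges of the first colored green and those of the second colored red. An *edge of both colors* means a green edge together with a parallel red edge with the same label.

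A *window* of a view $V$ is a monochromatic $V$-walk. It is *matched* if $V$ has a window of the other color with the same endpoints.

A *counterexample* for $(\mathcal Q,Q_0)$ is a red-green structure with vertices $s,t$ such that:

- all windows of all views are matched;
- there is a green $Q_0$-walk from $s$ to $t$, but no red one.

Directly from the definitions, determinacy fails if and only if there is a counterexample, and finite determinacy fails if and only if there is a finite one.

### 3.2 Patches

Let $\mathbb X$ be a red-green structure. A *patch* is a triple $(x,w,y)$, where $x,y$ are vertices and $w$ is a word of length at least 2. For a set $\Pi$ of patches, we obtain $\mathbb X+\Pi$ by forgetting the colors and adding, for each patch $(x,w,y)$, a fresh path from $x$ to $y$ labeled $w$.

**Lemma 3.1 (Patching).** *Let $\mathbb X$ have a green $Q_0$-walk from $s$ to $t$ and no red one. Suppose that:*

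1. *for every unmatched window of a view $V$, from $x$ to $y$, there is $(x,w,y)\in\Pi$ with $w\in V$;*
2. *no $Q_0$-walk from $s$ to $t$ in $\mathbb X+\Pi$ uses a patch.*

*Then there is a counterexample. It is finite if $\mathbb X$ and $\Pi$ are finite.*

*Proof.* Add to $\mathbb X$ two new vertices $x^-,x^+$ for each vertex $x$. For each edge $x\to y$ of $\mathbb X$, of either color, add the edges
$$x\to y^-,\qquad x^-\to y^-,\qquad x^+\to y^+,\qquad x^+\to y$$
with the same label. For each patch $(x,w,y)$ add its fresh path, a copy of its first edge starting at $x^-$, and a copy of its last edge ending at $y^+$. Give all new edges both colors. Each new edge has a new endpoint.

We claim that a walk visiting a new vertex can be replaced by a walk with the same label and endpoints that uses only new edges. Consider a maximal segment $x_0,\dots,x_q$ of old vertices, with $q\ge1$. If a new vertex follows it, replace it by $x_0,x_1^-,\dots,x_q^-$. Otherwise it ends the walk and a new vertex precedes it, and we replace it by $x_0^+,\dots,x_{q-1}^+,x_q$. The result is a walk, because every new edge leaving $x$ has a copy leaving $x^-$, and every new edge entering $x$ has a copy entering $x^+$. This proves the claim.

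So every window that visits a new vertex is matched. Any other window lies in $\mathbb X$, and it is matched either there or by a patch.

A red $Q_0$-walk from $s$ to $t$ would have to visit a new vertex. It can leave the old vertices only by entering a patch or some $x^-$, and it can leave the vertices $x^-$ only by entering a patch. Erasing the superscripts gives a walk that contradicts (2). ∎

### 3.3 Masks

Now let the alphabet be $\{a\}$ and let $Q_0=\{n\}$, with $n\ge2$. Suppose that in each view we designate one or more elements, all greater than $n/2$, as its *masks*.

In a red-green structure with vertices $s,t$, let $I(x)$ be the set of lengths of walks from $s$ to $x$, and let $O(y)$ be the set of lengths of walks from $y$ to $t$. These walks may mix colors. A window of $V$ from $x$ to $y$ is *exposed* if
$$n-\mu\in I(x)+O(y)\quad\text{for every mask }\mu\text{ of }V.$$

**Lemma 3.2.** *Let $\mathbb X$ have a green walk of length $n$ from $s$ to $t$ and no red one. If every exposed window in $\mathbb X$ is matched, then there is a counterexample. It is finite if $\mathbb X$ is finite.*

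*Proof.* For each unmatched window, from $x$ to $y$, choose a mask $\mu$ of its view with $n-\mu\notin I(x)+O(y)$, and take the patch $(x,\mu,y)$. A walk from $s$ to $t$ with exactly one traversal of a patch has length in $I(x)+\mu+O(y)$, which does not contain $n$. A walk with two or more traversals is longer than $n$. Apply Lemma 3.1. ∎

## 4. The Reduction

### 4.1 The source of undecidability

We consider one-tape Turing machines, possibly nondeterministic, started on a blank one-way infinite tape. Configurations are words over the tape symbols and states. We append one blank at every step, so a successor is one symbol longer than its predecessor. There are two exceptions: a rejecting configuration has no successor, and an accepting configuration is its own only successor.

A *history* is an infinite word
$$\kappa_0\,\#\,\kappa_1^{\rm rev}\,\#\,\kappa_2\,\#\,\kappa_3^{\rm rev}\,\#\cdots$$
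where $\kappa_0$ is the initial configuration and each $\kappa_{i+1}$ is a successor of $\kappa_i$. Let $C$ be the alphabet of histories. The next lemma is the classical method of invalid computations [H67].

**Lemma 4.1.** *Given a machine, one can compute a grammar for a context-free language $L\subseteq C^+$ such that the infinite words avoiding $L$ are exactly the histories.*

*Proof.* Let $x,y$ range over words without $\#$, and let $v$ be empty or end with $\#$. The language $L$ consists of:

1. the words of length $|\kappa_0|+1$ other than $\kappa_0\#$;
2. the words $vx\#y$ with $|y|=|x|+2$;
3. the words $vx\#y\#$ in which $x,y$ do not describe a configuration and a successor of it. The parity of the number of $\#$'s in $v$ tells which of the two is reversed.

The first two languages are clearly context-free. So is the third: the successor relation, and hence its complement, is recognized by a finite automaton reading two words in parallel, and a pushdown automaton can run it forwards or backwards with $x$ on the stack.

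Histories avoid $L$. Conversely, a word avoiding $L$ starts correctly by (1), has infinitely many $\#$'s by (2), and is a history by (3). ∎

**Definition 4.2 (Commutative system).** A *commutative system* consists of:

- a finite nonempty alphabet $\Delta$;
- a set of *rules* $w\to H$, with $w\in\Delta\cup\Delta^2$ and $H\subseteq\Delta$;
- a set of *demands* $D\subseteq\Delta$.

We require that $A\to\{A\}$ is a rule for each $A\in\Delta$, and that $BA\to H$ is a rule whenever $AB\to H$ is.

A *model* is a nonempty structure over $\Delta$ such that:

- for each rule $w\to H$ and each walk labeled $w$ from $x$ to $y$, there is an edge from $x$ to $y$ with label in $H$;
- for each demand $D$, every vertex has an outgoing edge with label in $D$.

In particular, a rule $w\to\emptyset$ forbids walks labeled $w$.

**Lemma 4.3.** *Given a context-free $L\subseteq C^+$, one can compute a commutative system which has a model if and only if some infinite word avoids $L$, and has a finite model if and only if some ultimately periodic word avoids $L$.*

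*Proof.* Take a grammar for $L$ in Chomsky normal form, with start symbol $S$. The alphabet $\Delta$ consists of $C$, the symbols $B,B',B''$ for each nonterminal $B$, and new symbols $e,f,\triangleright,\circ,\nu_1,\nu_2,\nu_3$.

The *parsing rules* are:

- $c\to\{A\}$ for each production $A\Rightarrow c$;
- $Be\to\{B'\}$ and $fB\to\{B''\}$ for each nonterminal $B$;
- $B_1'B_2''\to\{A\}$ for each production $A\Rightarrow B_1B_2$.

We forbid the words
$$\triangleright S,\qquad \circ\circ,\qquad \triangleright\nu_1,\qquad f\nu_1,\qquad c\nu_2\ \ (c\in C),\qquad e\nu_3 .$$
We add the trivial and reversed rules required by Definition 4.2. The demands are
$$\{\triangleright,\circ\},\qquad C\cup\{\nu_1\},\qquad\{e,\nu_2\},\qquad\{f,\nu_3\}.$$

Consider a model. Using the first demand twice, we find a $\triangleright$-edge. The other demands and the forbidden words extend it to an infinite walk labeled $\triangleright c_1ef\,c_2ef\cdots$, with all $c_i\in C$. If the model is finite, two $f$-edges of the walk end at the same vertex, so the walk can be chosen ultimately periodic.

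By induction on derivations, if $A$ derives $c_i\cdots c_j$, then an $A$-edge joins the start of the $c_i$-edge to the end of the $c_j$-edge. Since $\triangleright S$ is forbidden, $c_1c_2\cdots$ avoids $L$.

Conversely, let $c_1c_2\cdots$ avoid $L$. Take the path
$$o\xrightarrow{\triangleright}x_1\xrightarrow{c_1}y_1\xrightarrow{e}z_1\xrightarrow{f}x_2\xrightarrow{c_2}y_2\xrightarrow{e}\cdots$$
If the word is ultimately periodic, make this structure finite, without changing the infinite word it spells, by sending an $f$-edge back to an earlier $x_i$.

Close the structure under the unreversed parsing rules. The $B$-edges then go from $x$-vertices to $y$-vertices, the $B'$-edges from $x$-vertices to $z$-vertices, and the $B''$-edges from $z$-vertices to $y$-vertices. So no walk is labeled $eB$, $Bf$ or $B_2''B_1'$, and the reversed parsing rules hold vacuously. By induction, every $B$-edge spans a walk whose letters from $C$ form a word derived from $B$. Hence no $S$-edge leaves $x_1$.

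Finally, add a vertex $\infty$. Add a $\circ$-edge to $o$ from every vertex except $o$. Add a $\nu_1$-edge to $\infty$ from every vertex that is not an $x$-vertex, and do the same for $\nu_2$ with $y$-vertices and for $\nu_3$ with $z$-vertices. All demands now hold and no forbidden word occurs. Their reversals do not occur either, because $\triangleright$ leaves only $o$, and only $\circ,\nu_1,\nu_2,\nu_3$ leave $\infty$. ∎

### 4.2 Letters become lengths

Fix a commutative system $P$ with $\Delta=\{1,\dots,d\}$. Until the end of Section 9, $A$ ranges over $\Delta$ and $w$ over $\Delta\cup\Delta^2$. Put
$$K=10^5,\qquad g(A)=3K(2^{d+2}+2^A),\qquad r(A)=2g(A)+K,\qquad h=K(3\cdot2^{d+5}+1).$$
An $A$-edge will be represented by a green path of length $g(A)$ and a red path of length $r(A)$. Extend $g$ and $r$ additively to words.

**Observation 4.4.** *For all $A$, $w$ and $v\in\Delta^*$:*

1. *$K<g(A)<r(w)<h$;*
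2. *$g(v)\ne r(w)$, $\ g(v)\ne h$, and $r(v)\ne g(A)$;*
3. *if $g(v)=g(A)$ then $v=A$, and if $r(v)=r(w)$ then $v$ is $w$ or its reversal.*

*Proof.* In units of $2^dK$ we have $g(A)\in(12,15]$, $r(A)\in(24,31]$ and $h>96$. This gives (1) and the last part of (2). For the rest of (2), note that $3K$ divides $g(v)$ but divides neither $r(w)$ nor $h$. In (3), the same bounds force the two words to have equal length. It remains to note that $2^A+2^B$ determines the multiset $\{A,B\}$. ∎

Next put
$$n=10h,\qquad m=n-2,\qquad j_1=11,\quad j_2=101,\qquad k_1=998,\quad k_2=9998.$$
Define three sets of lengths:
$$\begin{aligned}
U_G&=\{k_1,\ k_2,\ m-h\}\cup\{m-r(w): w\in\Delta\cup\Delta^2\},\\
U_R&=\{m-g(A),\ m-r(A),\ m-h-g(A):A\in\Delta\},\\
J&=\{j_1,\ j_2,\ h+1\},
\end{aligned}$$
and three pairs of masks:
$$M_1=\{n-1-k_1,\ n-1-k_2\},\quad M_2=\{n-1-j_1,\ n-1-j_2\},\quad M_3=\{n-2-k_1,\ n-2-k_2\}.$$

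The query is $Q_0=\{n\}$. The set $\mathcal Q$ consists of the following views.

| Group | Views | Masks |
|---|---|---|
| 1 | $\{n-1\}$ | $n-1$ |
| 2 | $\{m,p\}$ for $p\in U_G$ | $m$ |
| 3a | $M_1$ | $M_1$ |
| 3b | $M_1\cup\{1,p\}$ for $p\in J$ | $M_1$ |
| 3c | $M_1\cup\{h+1\}\cup\{g(A)+1:A\in D\}$ for each demand $D$ | $M_1$ |
| 4 | $M_2\cup\{m-h,p\}$ for $p\in U_R$ | $M_2$ |
| 5a | $M_3$ | $M_3$ |
| 5b | $M_3\cup\{r(w)\}\cup\{g(A),r(A):A\in H\}$ for each rule $w\to H$ | $M_3$ |

All these lengths are positive and less than $n$, and all masks exceed $n/2$.

## 5. The plan of the proof of correctness

Everything rests on the following lemma.

**Lemma 5.1.** *These conditions are equivalent:*

1. *there is a counterexample for $(\mathcal Q,Q_0)$;*
2. *$P$ has a model.*

*The same holds for finite counterexamples and finite models.*

Section 6 proves (1)⇒(2) by finding a model inside any counterexample. For (2)⇒(1), Section 7 turns a model into a red-green structure called the skeleton. Section 8 shows that its exposed windows are matched, apart from some that start at $s$ or end at $t$. Section 9 repairs those and applies Lemma 3.2.

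*Proof of Theorem 1.1 from Lemma 5.1.* Apply Lemmas 4.1 and 4.3 and the construction of Section 4.2 to a deterministic machine. There are three possibilities.

| The machine | Its history | Finite determinacy | Unrestricted determinacy |
|---|---|---|---|
| accepts | is ultimately periodic | fails | fails |
| rejects | does not exist | holds | holds |
| runs forever | has growing blocks, so is not ultimately periodic | holds | fails |

So the finite version is co-r.e.-hard and the unrestricted version is r.e.-hard. The finite version is co-r.e. because finite counterexamples can be enumerated. The unrestricted version is r.e. because, for finite languages, it asks whether a first-order sentence is valid. ∎

## 6. A counterexample contains a model

Fix a counterexample. Write $G_\ell(x,y)$ or $R_\ell(x,y)$ if it has a green or a red walk of length $\ell$ from $x$ to $y$.

Let $z$ be the last but one vertex of a green walk of length $n$ from $s$ to $t$. View 1 gives a red walk of length $n-1$ from $s$ to $z$. Let $u$ be its second vertex. Since $R_1(s,u)$ holds and $R_n(s,t)$ fails, $R_{n-1}(u,t)$ fails. Using view 1 again, we get:

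$$\text{there is no monochromatic walk of length } n-1=m+1 \text{ from } u \text{ to } t.\tag{$\star$}$$

Call a vertex $y$ *main* if $R_m(u,y)$ and $G_1(y,t)$. The vertex $z$ is main.

**Lemma 6.1.** *If $y$ is main, then:*

1. *$G_p(u,y)$ for all $p\in U_G$;*
2. *there is no monochromatic $M_1$-walk from $y$ to $t$;*
3. *$R_p(y,t)$ for all $p\in J$;*
4. *$R_p(u,y)$ for all $p\in U_R$.*

*Proof.* (1) We have $R_m(u,y)$, while $G_m(u,y)$ would contradict (⋆). Use the views of group 2.

(2) A green $M_1$-walk, preceded by the green walk of length $k_1$ or $k_2$ from $u$, would contradict (⋆). By view 3a there is no red one either.

(3) We have $G_1(y,t)$, while $R_1(y,t)$ would contradict (⋆). Use (2) and the views 3b.

(4) By (3) and (⋆), no red walk from $u$ to $y$ has length in $M_2\cup\{m-h\}$. But $G_{m-h}(u,y)$ holds by (1). Use the views of group 4. ∎

**Lemma 6.2.** *Let $y$ be main and let $G_1(x,t)$.*

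1. *From $y$ to $x$ there is no monochromatic $M_3$-walk, and no green walk of length $r(w)$, for any $w$.*
2. *If $G_{g(A)}(y,x)$, then $x$ is main and $R_{r(A)}(y,x)$.*

*Proof.* (1) There are green walks from $u$ to $y$ of lengths $k_1$, $k_2$ and $m-r(w)$. So the green walks in question would contradict (⋆). View 5a then excludes red $M_3$-walks.

(2) The rule $A\to\{A\}$ gives the view $M_3\cup\{g(A),r(A)\}$. By (1), either $R_{g(A)}(y,x)$ or $R_{r(A)}(y,x)$ holds. Both $m-g(A)$ and $m-r(A)$ belong to $U_R$, so $R_m(u,x)$ holds in either case. Thus $x$ is main.

Lemma 6.1 now gives $R_{h+1}(x,t)$ and $R_{m-h-g(A)}(u,y)$. So $R_{g(A)}(y,x)$ would contradict (⋆). ∎

Let $\mathbb M$ be the structure on the main vertices which has an $A$-edge from $y$ to $x$ exactly when $G_{g(A)}(y,x)$. It is nonempty, and it is finite if the counterexample is. We check that it is a model.

*Rules.* Let $w\to H$ be a rule, and let $\mathbb M$ have a walk labeled $w$ from $y$ to $x$. Lemma 6.2(2) gives $R_{r(w)}(y,x)$. So the view 5b of this rule has a green window from $y$ to $x$. By Lemma 6.2(1), its length is $g(A)$ for some $A\in H$.

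*Demands.* Let $D$ be a demand and let $y$ be main. Since $R_{h+1}(y,t)$, the view 3c of $D$ has a green window from $y$ to $t$. Its length is not in $M_1$, by Lemma 6.1(2). It is not $h+1$, by $G_{m-h}(u,y)$ and (⋆). So it is $g(A)+1$ for some $A\in D$. By Lemma 6.2(2), the last but one vertex of this window is main, so $y$ has an outgoing $A$-edge in $\mathbb M$.

This proves (1)⇒(2) of Lemma 5.1.

## 7. The skeleton $\mathbb X_0$

Now let $\mathbb M$ be any model of $P$. By a *track* we mean one of the fresh monochromatic paths added in the next definition.

**Definition 7.1.** Start with the vertices of $\mathbb M$, now called *main*, and three more vertices $s,u,t$. Add:

- an edge $s\to u$ of both colors;
- for each main $y$, a green track from $u$ to $y$ of each length in $U_G$, and a red one of each length in $U_R\cup\{m\}$;
- for each main $y$, a green edge $y\to t$, and a red track from $y$ to $t$ of each length in $J$;
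- for each $A$-edge of $\mathbb M$ from $y$ to $x$, a green track of length $g(A)$ and a red track of length $r(A)$, both from $y$ to $x$.

Call the result the *first half*. Take a copy of it with all edges reversed and all colors kept, writing $x'$ for the copy of $x$. Identify $t'$ with $s$ and $s'$ with $t$. Finally, for each main $y$, add a green and a red track of length $m$ from $y'$ to $y$. These tracks are the *bridges*. The resulting structure is $\mathbb X_0$.

Every track has length at least 11. No edge enters $s$ or leaves $t$. Exchanging the halves and reversing all edges is a symmetry of $\mathbb X_0$, which we call the *mirror*. It preserves being a window, being exposed and being matched.

A *route* is a walk from $s$ to $t$ in $\mathbb X_0$, possibly mixing colors. It is *direct* if it stays in the first half. Writing $\rightsquigarrow$ for a track, a direct route consists of
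$$s\to u\rightsquigarrow y_0\rightsquigarrow\cdots\rightsquigarrow y_q\qquad(q\ge0,\ \text{all }y_i\text{ main}),$$
followed by the green edge $y_q\to t$ or by a red track to $t$. Every other route is the mirror image of a direct one, or uses exactly one bridge. When we ask whether a route is monochromatic, the edge $s\to u$ counts as having either color.

The tracks of lengths $j_1,j_2,k_1,k_2$ are *marked*. Their *marks* are $10$, $100$, $1000$ and $10000$, respectively.

**Lemma 7.2.**

1. *A route contains at most two marked tracks, and its length modulo $K$ is the sum of their marks. So the decimal digits of this residue tell which marks occur on it.*
2. *A route using a bridge contains no track of length $k_1$ or $k_2$. Its length is at least $n$, with equality only for $s\to y'\rightsquigarrow y\to t$.*
3. *No monochromatic direct route has length $n$. No red direct route has length $p+2$ with $p\in U_G$.*

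*Proof.* (1) Subtract its mark from the length of each marked track. Modulo $K$, every step (a single edge or a track) leaving $s$ or entering $t$ then has length $1$. The bridges, the tracks leaving $u$ and the tracks entering $u'$ have length $-2$. All other tracks have length $0$. A route has exactly two steps of the first kind and one of the second. Only these three steps can be marked, and one of them is $s\to u$, or $u'\to t$, or a bridge.

(2) Such a route visits neither $u$ nor $u'$. It has at least one edge before the bridge and at least one after it.

(3) A green direct route of length $n$ has no marked tracks, by (1). So its length is $n-h+g(v)$ or $n-r(w)+g(v)$ for some $v\in\Delta^*$. By Observation 4.4(2), neither is $n$.

Suppose that a red direct route has length $n$, or $p+2$ with $p\in U_G$. These lengths have residues $0$, $1000$ or $10000$. Tracks of length $k_i$ are green, so by (1) the route has no marked tracks, and its length is $n$, $n-h$ or $n-r(w)$.

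On the other hand, its length is $p'+r(v)+h+2$ for some $p'\in U_R\cup\{m\}$ and $v\in\Delta^*$. By Observation 4.4(1), this exceeds $n$ unless $p'=m-h-g(A)$ and $v$ is empty. In that case it equals $n-g(A)$, which is none of the listed values. ∎

The route $s\to y'\rightsquigarrow y\to t$ over a green bridge is green and has length $n$. There is no red route of length $n$. This follows from Lemma 7.2(2) and (3) and the mirror symmetry, since the edges $y\to t$ are only green.

## 8. Which windows are exposed

A monochromatic walk in $\mathbb X_0$ is *left-shifted* if it starts at $s$ and ends at the last inner vertex of a track that does not end at $t$. The mirror image of such a walk is *right-shifted*. Both kinds are called *shifted*.

**Lemma 8.1.** *Every exposed window in $\mathbb X_0$ is matched or shifted.*

*Proof.* Let $W$ be an exposed window of a view $V$, and let $\ell$ be its length. By the definition of exposure,

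$$\text{for each mask }\mu\text{ of }V,\ W\text{ is a subwalk of a route of length }\ell+n-\mu.\tag{$\dagger$}$$

Suppose first that $V$ has two masks and $\ell$ is one of them. Applying (†) to the other mask gives a route of length $n\pm90$ or $n\pm9000$. Modulo $K$ this is $90$, $99910$, $9000$ or $91000$, which contradicts Lemma 7.2(1). So in groups 3–5 the length $\ell$ is not a mask. In particular, views 3a and 5a have no exposed windows.

We now go through the groups. In each case we may apply the mirror once. So we may assume that the first route we obtain from (†) is direct or uses a bridge.

**Group 1.** Here $W$ is a route of length $n$ with its first or last edge removed.

If the route uses a bridge, it is $s\to y'\rightsquigarrow y\to t$. Up to the mirror, $W$ then goes from $s$ to $y$. If the route is direct, it is not monochromatic, by Lemma 7.2(3). Since $s\to u$ has both colors, the removed edge is the last one, and its color differs from that of the preceding edge. So it is an edge $y\to t$, and again $W$ goes from $s$ to a main vertex $y$.

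From $s$ to $y$ there is a green walk of length $n-1$ through $y'$, and a red one through $u$. So $W$ is matched.

**Group 2.** Here $V=\{m,p\}$, and $W$ lies on a route of length $\ell+2\le n$.

If the route uses a bridge, it is $s\to y'\rightsquigarrow y\to t$. Then $W$ is shifted, or it is the bridge itself and is matched by the parallel bridge.

Suppose that the route is direct. Since $W$ omits only two of its edges, it shares an edge with each of its tracks. If the route ended with a red track, it would therefore be red, contrary to Lemma 7.2(3). So it ends with an edge $y\to t$. Then $W$ is shifted or goes from $u$ to $y$. In the latter case it is matched, because $u$ and $y$ are joined by a red track of length $m$ and a green track of length $p$.

**Group 3.** Here $\ell$ is congruent to $1$, $j_1$ or $j_2$ modulo $K$. For $i=1,2$, the window lies on a route $\rho_i$ of length $\ell+1+k_i$. By Lemma 7.2(1), $\rho_1$ contains a track of length $k_1$ and $\rho_2$ contains none. A route that uses an edge of a track uses the whole track. Since $W$ lies on $\rho_2$, it shares no edge with a track of length $k_1$.

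By Lemma 7.2(2), $\rho_1$ is direct. It begins with $s\to u\rightsquigarrow y$, where the track has length $k_1$, and the rest of it has length exactly $\ell$. So $W$ is either the edge $s\to u$, which is matched, or the entire rest, from $y$ to $t$.

Each view 3b or 3c has windows of both colors from $y$ to $t$. For 3b, take the green edge and the red track of length $p$. For 3c, take the red track of length $h+1$ and a green walk of length $g(A)+1$ with $A\in D$. The latter exists because $\mathbb M$ satisfies the demand $D$.

**Group 4.** Here $V=M_2\cup\{m-h,p\}$, and $\ell\equiv-2\pmod K$ with $\ell\le m-K$. For $i=1,2$, the window lies on a route $\rho_i$ of length $\ell+1+j_i<n$. Thus $\rho_1$ is direct. By Lemma 7.2(1), it ends with a track of length $j_1$, from some main vertex $y$. The route $\rho_2$ contains no track of length $j_1$, so $W$ shares no edge with this track.

The part of $\rho_1$ from $s$ to $y$ has length $\ell+1$. So $W$ is left-shifted or goes from $u$ to $y$. In the latter case it is matched, because $u$ and $y$ are joined by a green track of length $m-h$ and a red track of length $p$.

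**Group 5.** Let $V$ belong to the rule $w\to H$. Then $K$ divides $\ell$, and $K<\ell<h$. For $i=1,2$, the window lies on a route $\rho_i$ of length $\ell+2+k_i$. As in group 3, $\rho_1$ begins with $s\to u\rightsquigarrow y$, where the track has length $k_1$, and $W$ shares no edge with that track.

So $W$ lies in the rest of $\rho_1$. This rest has length $\ell+1<h+1$ and contains no marked track. It therefore ends with a green edge $x\to t$. Hence $W$ is right-shifted or goes from $y$ to $x$.

In the latter case $W$ follows a walk of $\mathbb M$, with some label $v$. We use Observation 4.4. If $W$ is green, then $\ell=g(v)$, and $v$ is a letter of $H$. If $W$ is red, then $\ell=r(v)$, and $v$ is a letter of $H$, or $w$, or the reversal of $w$. Since $\mathbb M$ satisfies the rule and its reversal, in every case it has an $A$-edge from $y$ to $x$ with $A\in H$. The two tracks of this edge are windows of $V$ of opposite colors. So $W$ is matched. ∎

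## 9. Twins. Nothing exposed is left unmatched

For each shifted walk of $\mathbb X_0$ of length at most $n$, add its *twin*: a fresh path with the same endpoints and the same length, in the opposite color. Call the result $\mathbb X$. It is finite if $\mathbb M$ is finite.

**Observation 9.1.**

1. *For vertices of $\mathbb X_0$, the sets $I$ and $O$ are the same in $\mathbb X$ as in $\mathbb X_0$.*
2. *Every monochromatic walk in $\mathbb X$ lies in $\mathbb X_0$ or within a single twin.*

*Proof.* (1) A walk between vertices of $\mathbb X_0$ traverses whole twins, and each can be replaced by its original.

(2) The twin of a left-shifted walk starts at $s$, which has no incoming edges. It ends at the last inner vertex $v$ of a track. No twin starts at $v$, since twins start at $s$ or at first inner vertices, and tracks have length at least 11. So the only edge leaving $v$ belongs to the track. That edge has the color of the original walk, which is opposite to the color of the twin. The right-shifted case is symmetric. ∎

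**Lemma 9.2.** *No window that is a proper part of a twin is exposed.*

*Proof.* By symmetry, consider the twin of a left-shifted walk. It ends at the last inner vertex of a track, and we let $z\ne t$ be the end of this track. Suppose the window goes from $x$ to $y$, omitting the first $i$ and the last $o$ edges of the twin, where $i+o\ge1$. Then $I(x)=\{i\}$ and $O(y)=o+1+O(z)$. Hence
$$I(x)+O(y)=\theta+O(z),\qquad\text{where }\theta=i+o+1\ge2.$$

All unmarked tracks are longer than $K$. So the elements of $O(z)$ below $K$ form the set $\{1,11,101\}$ if $z$ is main, $\{999,9999\}$ if $z$ is the mirror image of a main vertex, and $\{1\}$ if $z=u'$.

For groups 1–5, exposure requires $\theta+O(z)$ to contain, respectively,
$$\{1\},\qquad\{2\},\qquad\{999,9999\},\qquad\{12,102\},\qquad\{1000,10000\}.$$
The first two are impossible, because all elements of $\theta+O(z)$ are at least 3. For the other three, comparing differences forces $\theta=0$, $\theta=1$ and $\theta=1$, respectively. This contradicts $\theta\ge2$. ∎

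Consider any exposed window in $\mathbb X$. If it lies in a twin, it is the whole twin, and its original matches it. Otherwise it is an exposed window of $\mathbb X_0$. By Lemma 8.1 it is matched in $\mathbb X_0$, or it is shifted and its twin matches it.

No twin contains both $s$ and $t$. So by Observation 9.1(2) and the end of Section 7, $\mathbb X$ has a green walk of length $n$ from $s$ to $t$ and no red one. Lemma 3.2 gives a counterexample, which is finite if $\mathbb M$ is. This completes the proofs of Lemma 5.1 and Theorem 1.1. ∎

## 10. Two letters and infinite languages

We now prove Theorem 1.2. Throughout this section determinacy is unrestricted.

### 10.1 Upper bounds

Given a counterexample, start with the vertices of a green $Q_0$-walk from $s$ to $t$. Repeatedly add, for each view and each pair of chosen vertices that it returns, the vertices of one green and one red window. The vertices chosen in countably many rounds induce a countable counterexample. Being a counterexample is an arithmetical property of a structure on a subset of $\mathbb N$. So non-determinacy is in $\Sigma^1_1$, and determinacy is in $\Pi^1_1$.

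Suppose that $Q_0$ is finite, and take a counterexample for the finite views alone. In each infinite view choose a word of length at least 2 that is longer than all words of $Q_0$, and patch every pair of vertices with it. Lemma 3.1 gives a counterexample for all the views. So the infinite views can be discarded, and determinacy becomes the validity of a first-order sentence. This is in $\Sigma^0_1$.

Suppose instead that all views are finite. For $w\in Q_0$, consider the first-order theory saying that all windows are matched, that a green walk labeled $w$ joins $s$ to $t$, and, for each $v\in Q_0$, that no red walk labeled $v$ does. These theories are uniformly computable, and determinacy holds exactly when all of them are inconsistent. This is in $\Pi^0_2$.

### 10.2 The lower bound

We use the following result of Harel, Pnueli and Stavi [HPS83]: it is $\Sigma^1_1$-complete to decide whether a nondeterministic Turing machine has an infinite computation on the blank tape that visits its initial state $q_0$ infinitely often.

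Given such a machine, treat all its halting configurations as rejecting and apply Lemma 4.1. Call an infinite word over $C$ *good* if it avoids $L$ and contains $q_0$ infinitely often. The existence of a good word is then $\Sigma^1_1$-hard.

Take a grammar for $L$ in Chomsky normal form, with start symbol $S$. Let $\Gamma$ consist of its terminals and nonterminals. Our alphabet has the *cold* letters $\sigma\in\Gamma\cup\{\alpha,\omega\}$ and their *warm* copies $\tilde\sigma$.

A word is *mixed* if it contains both a cold and a warm letter, and erasing its tildes gives a word of $\alpha\Gamma^*\omega$. Let $F$ be the regular language consisting of the mixed words and the words of $\alpha S\Gamma^*\omega$. Put $Q_0=\{\alpha\omega\}\cup F$. The views are:

1. $\{\sigma,\tilde\sigma\}$ for each cold letter $\sigma$;
2. $\{w,A,\tilde A\}$ for each production $A\Rightarrow w$;
3. $\{\tilde\omega\}\cup C^*q_0\,\omega$;
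4. $F$.

**Lemma 10.1.** *This instance has a counterexample if and only if there is a good word.*

*Proof.* Let $c_1c_2\cdots$ be good. On the vertices $s,t,0,1,2,\dots$ put the following green edges:

- an $\alpha$-edge from $s$ to $0$;
- an $\omega$-edge from each $i$ to $t$;
- for $i<j$, an $X$-edge from $i$ to $j$ whenever $X\in\Gamma$ derives $c_{i+1}\cdots c_j$, where a terminal derives itself.

The red edges are the same, with warm labels. The views (1) and (2) clearly have the same answers in both colors. View (3) returns exactly the pairs $(i,t)$ in both colors, because $q_0$ occurs infinitely often. View (4) is empty in both colors, because the word avoids $L$. There is a green $Q_0$-walk from $s$ to $t$. There is no red one, since every word of $Q_0$ contains a cold letter.

Conversely, take a counterexample. It has no red $F$-walk from $s$ to $t$, and by (4) no green one. So it has a green walk $s\xrightarrow{\alpha}x_0\xrightarrow{\omega}t$. By (1), both edges have red parallel edges. Their labels form a word outside $Q_0$, which can only be $\tilde\alpha\tilde\omega$.

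Thus $s$ is joined to $x_0$ by a green $\alpha$-edge and a red $\tilde\alpha$-edge. Consider any monochromatic walk from $x_0$ to $t$ whose label, without tildes, lies in $\Gamma^*\omega$. Since no monochromatic walk from $s$ to $t$ has a mixed label,

$$\text{such a walk is entirely cold if it is green, and entirely warm if it is red.}\tag{$\ddagger$}$$

By (1), such a walk also has a *companion*: a walk of the other color, through the same vertices, with the same label up to tildes.

Let $Z$ be the set of words $v\in\Gamma^*$ for which a green walk labeled $v\omega$ joins $x_0$ to $t$. It contains the empty word, and it has two closure properties.

*If $v\in Z$, then $vv'\in Z$ for some $v'\in C^*q_0$.* The companion of the walk labeled $v\omega$ ends with a red $\tilde\omega$-edge. Match this edge by a green window of view (3), and put that window in place of the last edge of the green walk. By (‡), the window is not labeled $\tilde\omega$, so its label is in $C^*q_0\,\omega$.

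*If $v_1wv_2\in Z$ and $A\Rightarrow w$ is a production, then $v_1Av_2\in Z$.* Match the green segment labeled $w$ by a red window of view (2), and put that window in place of the corresponding segment of the companion. By (‡), the window is labeled $\tilde A$. The companion of the resulting red walk is labeled $v_1Av_2\omega$.

The first property yields an infinite word over $C$ with infinitely many occurrences of $q_0$ and arbitrarily long prefixes in $Z$. If this word had a prefix in $L$, the second property would put a word of $S\Gamma^*$ in $Z$. That would give a green $F$-walk from $s$ to $t$. So the word is good. ∎

### 10.3 Down to two letters

Let $\sigma_1,\dots,\sigma_k$ be the letters used above. In the query and in the views, replace each $\sigma_i$ by its code $110^i10^{k+1-i}$.

A counterexample for the coded instance gives one for the original instance: in each color, draw a $\sigma_i$-edge wherever there is a walk labeled with its code.

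Conversely, take a counterexample for the original instance, and replace each edge by a fresh path of the same color labeled with its code. No walk starting at an inner vertex of such a path has a label beginning with $11$, and all codes have the same length. So a walk labeled with a nonempty sequence of codes is exactly the expansion of an original walk. Hence all answers to the query and to the views are preserved.

Non-determinacy over two letters is therefore $\Sigma^1_1$-hard, which completes the proof of Theorem 1.2. ∎

## References

[A11] F. N. Afrati, *Determinacy and query rewriting for conjunctive queries and views*; Theoretical Computer Science 412(11):1005–1021, 2011.

[CGLV02] D. Calvanese, G. De Giacomo, M. Lenzerini, M. Y. Vardi, *Lossless regular views*; PODS 2002, pp. 247–258.

[F17] N. Francis, *Asymptotic determinacy of path queries using union-of-paths views*; Theory of Computing Systems 61(1):156–190, 2017. Conference version: ICDT 2015.

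[F26] N. Francis, *View-based query determinacy for walk-based semantics*; ICDT 2026, LIPIcs 365, article 22.

[FSS15] N. Francis, L. Segoufin, C. Sirangelo, *Datalog rewritings of regular path queries using views*; Logical Methods in Computer Science, 2015; arXiv:1511.00938.

[GM15] T. Gogacz, J. Marcinkowski, *The hunt for a red spider: conjunctive query determinacy is undecidable*; LICS 2015, pp. 281–292.

[GM16] T. Gogacz, J. Marcinkowski, *Red spider meets a rainworm: conjunctive query finite determinacy is undecidable*; PODS 2016, pp. 121–134.

[GMO18] G. Głuch, J. Marcinkowski, P. Ostropolski-Nalewaja, *Can one escape red chains? Regular path queries determinacy is undecidable*; LICS 2018; arXiv:1802.01554.

[GMO19] G. Głuch, J. Marcinkowski, P. Ostropolski-Nalewaja, *The first order truth behind undecidability of regular path queries determinacy*; ICDT 2019; arXiv:1808.07767.

[H67] J. Hartmanis, *Context-free languages and Turing machine computations*; Proceedings of Symposia in Applied Mathematics 19, pp. 42–51, 1967.

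[HPS83] D. Harel, A. Pnueli, J. Stavi, *Propositional dynamic logic of nonregular programs*; Journal of Computer and System Sciences 26(2):222–243, 1983.
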